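# Sampling Freezes in the Decoding Game: A Sharp Threshold for the Value of Randomized Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decoding Game of Chen, Hagrass and Klusowski explains sampling as a defense against an adversary who distorts each next-token distribution. Its one-step solution is a truncated sampler. We determine how far this explanation extends to whole texts when the model carries independent noise at each context. Let $G$ bound the log-likelihood that the adversary can remove from one usable token, and let $\theta_0$ be a freezing parameter of the noise. If $\theta_0G<\log4$, then no strategy beats the best single text by more than a constant in expectation, whatever the length $T$. Moreover, every strategy has regret at least linear in its entropy, up to an additive term of bounded mean. The constant $\log4$ is optimal: above it, we construct models in which sampling gains $\Omega(T)$. For noise with bounded densities, the minimax strategy is exactly deterministic with probability $1-O(G)$, uniformly in $T$. This applies to a small random perturbation of any language model once the adversary's budget is small enough. The main tool is a freezing theorem for random trees in which every vertex may have a different law.

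## 1 Introduction

A language model can be decoded by searching for one good text or by sampling. Samplers such as Top-$k$ (Fan et al., 2018) and Nucleus sampling (Holtzman et al., 2020) are preferred in open-ended generation, although likelihood maximization gives no reason to randomize.

Chen, Hagrass and Klusowski (2024) supplied such a reason. In their Decoding Game, Strategist chooses a distribution over texts. Nature then moves every next-token distribution by at most $\epsilon$ in total variation (TV) to lower the expected log-likelihood. They solved the one-step game, and found that truncation followed by normalization approximates its solution to first order.

For $T$ steps, they proposed playing the one-step solution at every context. This *local mechanism* is optimal among strategies without foresight when each strategy is judged on its own worst model. That guarantee leaves open whether the minimax strategy for a given model resembles a sampler at all. We show that for a large class of models it does not, and we locate the boundary.

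### 1.1 Motivation and our framework

**First thought.** Suppose that every context has two tokens tied for the top probability $\hat p$. Nature can spend its whole budget on only one of them. Tossing a coin therefore gains at least $\frac12\log\frac{\hat p}{\hat p-\epsilon}$ per step over any fixed text. Near-ties give a similar gain, and a noisy model has near-ties at a positive fraction of its contexts. One would expect sampling to be worth $\Omega(T)$.

**Second thought.** In the full game, two tokens are worth mixing only if they nearly tie *after their continuations are included*. To gain at a positive fraction of the steps, Strategist needs exponentially many nearly optimal texts. Noise can destroy this supply even while local near-ties remain common.

**Perturbed Decoding Game.** We let the next-token distributions be independent across contexts, each with its own law. An arbitrary base model may thus lie beneath the noise. Both players see the realized model before they play.

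### 1.2 Contribution

- **A lower bound for every sampler.** If $\theta_0G<\log4$, each nat of entropy beyond a bounded amount costs a constant regret. The minimax strategy has bounded expected entropy and a bounded expected advantage over the best single text (Theorem 4.4).
- **Exact determinism.** Under bounded densities, the minimax strategy is a single text with probability $1-O(G)$. The expected gain from sampling over all $T$ steps is $O(G^2)$, an order already attained in one step (Theorem 4.6). This covers a perturbation of every language model (Corollary 4.7).
- **Sharpness.** No larger constant can replace $\log4$ (Theorem 5.1). The condition for bounded densities is tight within a factor of ten (Theorem 5.2).
- **Freezing in an arbitrary background.** We bound the expected partition function of a random tree, normalized by its largest term, uniformly in the depth and without identical distributions (Theorem 4.3).

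## 2 Related works

### 2.1 Theoretical interpretations of decoding

The game, its separation across contexts and the local mechanism are due to Chen et al. (2024), the closest work to ours. Noarov et al. (2025) and Ji et al. (2026) derive decoders from regularized problems for a single token. Papagiannis et al. (2026) optimize over whole texts and impose diversity through an entropy constraint. We ask how much entropy robustness produces without such a constraint.

### 2.2 Robust optimization and smoothed analysis

The game is a Markov decision process with a separate uncertainty set at each state. Such problems can require randomized policies (Wiesemann et al., 2013) and are closely tied to regularization (Derman et al., 2021).

Our noise model follows smoothed analysis (Spielman and Teng, 2004), including its bounded-density form (Beier and Vöcking, 2006). Isolation lemmas bound the probability that the two best solutions nearly tie (Mulmuley et al., 1987; Beier and Vöcking, 2006; Loff and Skomra, 2024). These bounds grow with the size of the instance. We borrow the idea of revealing all but one random input, and obtain a bound for trees that is independent of the depth.

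### 2.3 Freezing on random trees

Derrida and Spohn (1988) identified the freezing transition of polymers on trees. Hu and Shi (2009) studied the low-temperature partition function, and Madaule (2017) proved its convergence in law after normalization. These results concern identically distributed displacements. Fang and Zeitouni (2012) and Mallein (2015) study the maximum when the law depends on the generation.

In our setting the law depends on the entire context, and no formula for the position of the maximum is available. We use the standard change of measure along a path (Lyons, 1997), followed by a resampling argument that never needs to locate the maximum.

## 3 Formulation

### 3.1 Notations

The vocabulary is $\mathcal V=\{1,\dots,d\}$ with $d\ge4$, and the prompt is fixed. A *text* is an element $x\in\mathcal V^T$, and a *context* is a string $u$ of length $|u|<T$. The model assigns a probability vector $\hat{\boldsymbol p}(u)$ to each context. A strategy is a distribution $\mathbb Q$ on texts, with next-token vectors $\boldsymbol q(u)$ and Shannon entropy $H(\mathbb Q)$. Logarithms are natural, and $0\log0=0$. The symbols $\mathbf P$ and $\mathbf E$ refer to the randomness of the model.

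### 3.2 Decoding Game

Nature chooses a distribution $\mathbb P$ whose next-token vectors are each within TV distance $\epsilon>0$ of the model's. Its choices separate across contexts, so the value of $\mathbb Q$ is

$$
\mathcal L(\mathbb Q)=\min_{\mathbb P}\mathbb E_{\mathbb Q}\log\mathbb P(X)
=\sum_{t=1}^T\mathbb E_{\mathbb Q}\Big[\min_{\boldsymbol p:\,d_{\rm TV}(\boldsymbol p,\hat{\boldsymbol p}(X_{<t}))\le\epsilon}\boldsymbol q(X_{<t})^\top\log\boldsymbol p\Big]. \tag{1}
$$

Write $V_T=\max_{\mathbb Q}\mathcal L(\mathbb Q)$ and $\operatorname{Reg}(\mathbb Q)=V_T-\mathcal L(\mathbb Q)$, and let $\mathbb Q^*$ be any maximizer. The local mechanism $\widetilde{\mathbb Q}$ maximizes the bracket in (1) separately at each context.

The *head* at $u$ is $S(u)=\{i:\hat p_i(u)>\epsilon\}$, assumed nonempty. For $i\in S(u)$, define the *score* and the *exposure* by

$$
a_i(u)=\log(\hat p_i(u)-\epsilon),\qquad g_i(u)=\log\frac{\hat p_i(u)}{\hat p_i(u)-\epsilon}.
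$$

Let $\mathcal X$ be the set of texts that use only head tokens. Nature can erase any other token, so a strategy not supported on $\mathcal X$ has value $-\infty$. The strategy that always outputs $x\in\mathcal X$ has value

$$
R(x)=\sum_{t=1}^Ta_{x_t}(x_{<t}).
$$

Put $M_T=\max_{x\in\mathcal X}R(x)$, and let $x^*$ be the lexicographically first maximizer. Thus $x^*$ is obtained by likelihood maximization after subtracting $\epsilon$ from each head probability. The *gain from sampling* is $V_T-M_T\ge0$.

### 3.3 Reduction to counting nearly optimal texts

For $\theta>0$, define

$$
Z(\theta)=\sum_{x\in\mathcal X}e^{\theta(R(x)-M_T)}\ge1 .
$$

**Proposition 3.1.** *Suppose that all exposures are at most $G$. For every $\mathbb Q$ supported on $\mathcal X$ and every $\theta>0$,*

$$
\mathcal L(\mathbb Q)\le\mathbb E_{\mathbb Q}R(X)+\frac{G}{\log4}H(\mathbb Q)
\le M_T+\frac{\log Z(\theta)}{\theta}-\Big(\frac1\theta-\frac G{\log4}\Big)H(\mathbb Q). \tag{2}
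$$

The first inequality uses a variant of the entropy bound of Hellman and Raviv (1970). It remains to control $Z(\theta)$ for some $\theta<(\log4)/G$.

## 4 Theoretical analysis

All proofs are in Appendix A. We work under two assumptions.

**Assumption 4.1.** The vectors $\hat{\boldsymbol p}(u)$ are independent across contexts. Each head $S(u)$ is nonrandom and has at least two tokens. Every exposure is at most $G$, and each score $a_i(u)$ lies in a nonrandom interval of length $B$.

The heads, intervals and laws may depend arbitrarily on the context. Scores at the same context may be dependent. If all head probabilities are at least $\eta>\epsilon$, one can take $G=\log\frac\eta{\eta-\epsilon}$ and $B=\log\frac1{\eta-\epsilon}$. Small $G$ is the regime of the first-order approximation of Chen et al. (2024).

To measure the noise, put

$$
\psi_{u,i}(\theta)=\log\mathbf Ee^{\theta a_i(u)},\qquad D_{u,i}(\theta)=\theta\psi_{u,i}'(\theta)-\psi_{u,i}(\theta).
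$$

The number $D_{u,i}(\theta)$ is the relative entropy of the exponentially tilted law of the score with respect to its original law. It is nondecreasing for $\theta\ge0$.

**Assumption 4.2.** For some $\theta_0>0$, every context satisfies $\sum_{i\in S(u)}e^{-D_{u,i}(\theta_0)}\le1$.

When each head has $k$ tokens and all scores have the same law, this reads $\theta_0\psi'(\theta_0)-\psi(\theta_0)\ge\log k$. Equality defines the classical freezing point.

### 4.1 Freezing in an arbitrary background

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for every $\theta>\theta_0$ there is a finite $K=K(\theta_0,\theta,B)$ such that $\mathbf EZ(\theta)\le K$ for all $T$.*

In particular, the expected number of texts with score within $z$ of the best is at most $Ke^{\theta z}$. This holds even if the base model was designed to make exponentially many texts tie.

### 4.2 The cost of entropy

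**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold with $\theta_0G<\log4$. Fix $\theta\in(\theta_0,(\log4)/G)$, and put*

$$
c=\frac1\theta-\frac G{\log4}>0,\qquad C=\frac{\log K(\theta_0,\theta,B)}\theta .
$$

*For every $T$ there is a random variable $W\ge0$, with $\mathbf EW\le C$ and $\mathbf P(W>C+z)\le e^{-\theta z}$ for $z\ge0$, such that*

$$
\operatorname{Reg}(\mathbb Q)\ \ge\ M_T-\mathcal L(\mathbb Q)\ \ge\ c\,H(\mathbb Q)-W\qquad\text{for all strategies }\mathbb Q .
$$

*In particular, $\mathbf E[V_T-M_T]\le C$ and $\mathbf EH(\mathbb Q^*)\le C/c$.*

The bound covers strategies that see the whole model and have unlimited computation. Every sampler with a positive entropy rate has linear regret, whichever rule it uses for truncation, temperature or lookahead.

A strategy has *no foresight* if $\boldsymbol q(u)$ depends only on the model's vectors at $u$ and its prefixes. Within that class, sampling can have a linear advantage on the very same models.

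**Corollary 4.5.** *In Theorem 4.4, suppose that the vectors $\hat{\boldsymbol p}(u)$ are identically distributed, and let $\Delta=\mathbf E[V_1-M_1]$. In expectation, $\widetilde{\mathbb Q}$ beats every deterministic strategy without foresight by at least $\Delta T$. Nevertheless,*

$$
\mathbf E\operatorname{Reg}(\widetilde{\mathbb Q})\ge\Big(\frac{\log4}{\theta G}-1\Big)\Delta T-C .
$$

### 4.3 Exact determinism

**Theorem 4.6.** *Let Assumption 4.1 hold with heads of size at most $k$. Suppose that every score $a_i(u)$, and every difference $a_i(u)-a_j(u)$ with $i\ne j$, has a density bounded by $\phi$. If $k\phi G\le\frac12$, then for all $T$,*

$$
\mathbf P\big(\text{always outputting }x^*\text{ is the unique minimax strategy}\big)\ge1-C'G,
$$

$$
\mathbf E[V_T-M_T]\le C'G^2,\qquad\mathbf EH(\mathbb Q^*)\le C'G,
$$

*where $C'$ depends only on $k$, $\phi$ and $B$.*

**Corollary 4.7.** *Let $\boldsymbol b(u)$ be any language model, and let $0<r<1$. Draw vectors $\boldsymbol U(u)$ independently and uniformly from the probability simplex, and set*

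$$
\hat p_i(u)=(1-r)\,b_i(u)+\frac r{2d}+\frac r2\,U_i(u).
$$

*This moves each next-token distribution by at most $r$ in TV. For all $\epsilon\le r^2/(16d^3)$ and all $T$, the minimax strategy is a single text with probability $1-O(\epsilon)$, and $\mathbf E[V_T-M_T]=O(\epsilon^2)$. The implied constants depend only on $d$ and $r$.*

**Order of the limits.** For fixed $T$, it is unsurprising that randomization disappears as $\epsilon\to0$. The corollary allows $\epsilon$ to stay fixed while $T\to\infty$. Even then, the probability that the optimal strategy randomizes anywhere in its output is $O(\epsilon)$.

## 5 Examples

We now show that the conditions on $G$ cannot be substantially relaxed. In both examples the contexts are independent and identically distributed. We specify the head, and divide the remaining mass equally among $\lceil1/\epsilon\rceil$ further tokens. Both examples therefore satisfy $0<\min_i\hat p_i\le\epsilon<\max_i\hat p_i$, as assumed by Chen et al. (2024).

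**Theorem 5.1.** *For every $\kappa>\log4$ there is $c_\kappa>0$ with the following property. For all sufficiently small $\epsilon$, some model satisfies Assumptions 4.1 and 4.2 with $\theta_0G=\kappa$, and for all $T$,*

$$
\mathbf E[\mathcal L(\widetilde{\mathbb Q})-M_T]\ge c_\kappa GT,\qquad\mathbf EH(\mathbb Q^*)\ge c_\kappa T .
$$

The model has two head tokens, which tie except for occasional upward perturbations. On it, even the local mechanism beats exhaustive deterministic search by a linear amount. Hence $\log4$ is the best constant in Theorem 4.4.

**Theorem 5.2.** *Let $k\ge2$, $\phi\ge4$ and $0<G\le\log2$. For a suitable $\epsilon$, some model with heads of size $k$ satisfies Assumption 4.1 with $B=1/\phi$, satisfies the density conditions of Theorem 4.6, and has the following properties.*

1. *If $k\phi G\ge5$, then $\mathbf E[\mathcal L(\widetilde{\mathbb Q})-M_T]\ge3GT/40$ for all $T$.*
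2. *If $k=2$ and $\phi G\le1$, then $\mathbf P(V_1-M_1\ge G/4)\ge\phi G/4$.*

Part 1 shows that the condition $k\phi G\le\frac12$ is tight within a factor of ten for every $k$. Part 2, together with (2), shows that all three orders in Theorem 4.6 are attained at $T=1$.

## 6 Conclusion

The minimax argument for sampling does not in general pass from one token to a whole text. For independently perturbed models with $\theta_0G<\log4$, the gain from randomization stays bounded at every length. Above that threshold it can grow linearly. Below it, a linear advantage for sampling can come only from restricting the deterministic competitor, for example by denying it foresight.

These are statements about the game, and we make no empirical claim about trained models. We assume independent noise and a gap between $\epsilon$ and the head probabilities. The constants $K$ and $C'$ are large, and we give no efficient way to find $x^*$. Dependent noise and head probabilities that approach $\epsilon$ remain open.

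## References

- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- S. Chen, O. Hagrass and J. M. Klusowski. Decoding Game: On minimax optimality of heuristic text generation strategies. arXiv:2410.03968, 2024.
- E. Derman, M. Geist and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.
- B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.*, 1988.
- A. Fan, M. Lewis and Y. Dauphin. Hierarchical neural story generation. *ACL*, 2018.
- M. Fang and O. Zeitouni. Branching random walks in time inhomogeneous environments. *Electron. J. Probab.*, 2012.
- M. Hellman and J. Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. Inf. Theory*, 1970.
- A. Holtzman, J. Buys, L. Du, M. Forbes and Y. Choi. The curious case of neural text degeneration. *ICLR*, 2020.
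- Y. Hu and Z. Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. *Ann. Probab.*, 2009.
- X. Ji, R. Tutunov, M. Zimmer and H. Bou-Ammar. Decoding as optimisation on the probability simplex: From Top-K to Top-P (Nucleus) to Best-of-K samplers. arXiv:2602.18292, 2026.
- B. Loff and M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
- R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, 1997.
- T. Madaule. Convergence in law for the branching random walk seen from its tip. *J. Theoret. Probab.*, 2017. arXiv:1107.2543.
- B. Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.*, 2015.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
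- G. Noarov, S. Mallick, T. Wang, S. Joshi, Y. Sun, Y. Xie, M. Yu and E. Dobriban. Foundations of Top-$k$ decoding for language models. arXiv:2505.19371, 2025.
- N. Papagiannis, A. Grama and W. Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

## A Proofs

We write $M=M_T$. Sums over texts range over $\mathcal X$.

### A.1 Proof of Proposition 3.1

Fix a context and a vector $\boldsymbol q$ supported on its head. Put

$$
\beta(\boldsymbol q)=1-\max_{i\in\mathcal V}q_i+\min_{j\in\mathcal V}q_j .
$$

Choose distinct $i,j$ attaining the maximum and the minimum, and let Nature move mass $\epsilon$ from $i$ to $j$. The log-probability of $i$ becomes $a_i$. Every head token $l\ne i,j$ has log-probability at most $a_l+G$. If $q_j>0$, then $j$ is in the head and $\log(\hat p_j+\epsilon)\le a_j+2G$, because $(\hat p_j+\epsilon)/\hat p_j\le\hat p_j/(\hat p_j-\epsilon)$. By (1),

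$$
\mathcal L(\mathbb Q)\le\mathbb E_{\mathbb Q}\Big[R(X)+G\sum_{t=1}^T\beta(\boldsymbol q(X_{<t}))\Big]. \tag{3}
$$

We claim that

$$
\beta(\boldsymbol q)\le H(\boldsymbol q)/\log4. \tag{4}
$$

Sort the coordinates in decreasing order. On sorted probability vectors, $\beta$ is affine and $H$ is concave. Every such vector is a mixture of the uniform distributions on $\{1,\dots,m\}$, $1\le m\le d$, so it suffices to check those.

For $m<d$ we need $1-1/m\le\log m/\log4$. This is an equality for $m=1,2$, holds for $m=3$, and is immediate for $m\ge4$. For $m=d$ we need $1\le\log d/\log4$, which holds because $d\ge4$.

Now (3), (4) and the chain rule for entropy give the first inequality in (2). The second follows from Gibbs' inequality,

$$
\theta\,\mathbb E_{\mathbb Q}R(X)+H(\mathbb Q)\le\log\sum_xe^{\theta R(x)} . \qquad\blacksquare
$$

### A.2 Proof of Theorem 4.3

Denote the target parameter by $\Theta>\theta_0$, and put $\theta_1=(\theta_0+\Theta)/2$ and $A(\theta)=\mathbf EZ(\theta)$. The constants $C_1,C_2,C_3$ below depend only on $\theta_0,\Theta,B$. We will bound $A(\theta)$ in terms of $\log A(\lambda)$ for $\theta_1\le\lambda<\theta\le\Theta$, and then iterate.

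**Consequences of the assumptions.** Each score has range at most $B$, so $D_{u,i}(\theta_0)\le\theta_0B$. Assumption 4.2 then gives $|S(u)|\le k_0:=e^{\theta_0B}$. Since every head has a second token, it also gives $e^{-D_{u,i}(\theta_0)}\le1-e^{-\theta_0B}$. Hence

$$
\int_0^{\theta_0}\lambda\psi_{u,i}''(\lambda)\,d\lambda=D_{u,i}(\theta_0)\ge e^{-\theta_0B}.
$$

So $\psi_{u,i}''\ge2\theta_0^{-2}e^{-\theta_0B}$ somewhere in $[0,\theta_0]$. The functions $\psi''$ and $\psi'''$ are the second and third central moments of the tilted score, so $|\psi'''|\le B\psi''$. It follows that

$$
\psi_{u,i}''\ge v:=2\theta_0^{-2}e^{-2\Theta B}\quad\text{on }[0,\Theta]. \tag{5}
$$

Consequently, for $\theta\in[\theta_1,\Theta]$ and every $u$,

$$
\sum_{i\in S(u)}e^{-D_{u,i}(\theta)}\le\rho:=e^{-v(\theta_1^2-\theta_0^2)/2}<1. \tag{6}
$$

**Tilting along a text.** For $x\in\mathcal X$, let $c_x(\theta)=\mathbf Ee^{\theta R(x)}$. Let $\mathbf P_x^\theta$ have density $e^{\theta R(x)}/c_x(\theta)$ with respect to $\mathbf P$. The contexts remain independent under this law, and

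$$
A(\theta)=\sum_xc_x(\theta)\,\mathbf E_x^\theta e^{-\theta M}. \tag{7}
$$

Let $R_s(x)$ be the sum of the last $s$ scores of $x$, and let $m_s(x,\theta)=\mathbf E_x^\theta R_s(x)$. This mean is the sum of the corresponding $s$ values $\psi'(\theta)$. Put $b_s=2Bs^{2/3}$. Call $x$ *$(\theta,j)$-typical* if

$$
|R_s(x)-m_s(x,\theta)|\le b_s\qquad\text{for all }0\le s\le j .
$$

This event depends only on the last $j$ contexts of $x$, namely its prefixes of lengths $T-j,\dots,T-1$. By Hoeffding's inequality,

$$
\mathbf P_x^\theta\big(x\text{ is }(\theta,j)\text{-typical}\big)\ge1-2\sum_{s\ge1}e^{-8s^{1/3}}\ge\tfrac12, \tag{8}
$$

since the sum is at most $\int_0^\infty e^{-8t^{1/3}}dt=6/512$.

For $0\le\lambda<\theta$, Markov's inequality applied to $e^{(\theta-\lambda)R_s(x)}$ gives

$$
\mathbf P_x^\lambda\big(x\text{ is }(\theta,s)\text{-typical}\big)
\le\exp\Big((\theta-\lambda)b_s-\sum\big[(\theta-\lambda)\psi'(\theta)-\psi(\theta)+\psi(\lambda)\big]\Big). \tag{9}
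$$

The sum runs over the last $s$ scores of $x$. For $\lambda=0$ each bracket equals $D(\theta)$. For $\theta\le\Theta$ each bracket is at least $v(\theta-\lambda)^2/2$, by (5).

Fix $\theta\in[\theta_1,\Theta]$. For $1\le j\le T$, let $E_j(x)$ be the event that $x$ is $(\theta,j)$-typical and agrees with $x^*$ on its first $T-j$ tokens. Define

$$
N_j=\sum_x\mathbf E\big[e^{\theta(R(x)-M)}\mathbf 1_{E_j(x)}\big]
=\sum_xc_x(\theta)\,\mathbf E_x^\theta\big[e^{-\theta M}\mathbf 1_{E_j(x)}\big].
$$

**Step 1: resampling until the maximum increases.** We show that

$$
A(\theta)\le2e^{\theta B}\sum_{j=1}^TN_j. \tag{10}
$$

Fix $x$, and draw two independent models $\omega,\omega'$ from $\mathbf P_x^\theta$. Let $\omega^j$ use $\omega'$ at the last $j$ contexts of $x$ and $\omega$ elsewhere. Every $\omega^j$ has law $\mathbf P_x^\theta$. Consecutive models differ at one context, so $M(\omega^j)\le M(\omega^{j-1})+B$.

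Let $J$ be the first $j\ge1$ with $M(\omega^j)>M(\omega)$, and let $J=T$ if there is none. In either case $M(\omega^J)\le M(\omega)+B$.

Moreover, every best text in $\omega^J$ agrees with $x$ on its first $T-J$ tokens. This is vacuous if $J=T$. Otherwise, a text without that prefix has the same score as in $\omega^{J-1}$, which is at most $M(\omega)<M(\omega^J)$.

Thus, if $x$ is $(\theta,T)$-typical in $\omega'$, then $E_J(x)$ holds in $\omega^J$. We obtain the pointwise bound

$$
e^{-\theta M(\omega)}\,\mathbf 1\{x\text{ is }(\theta,T)\text{-typical in }\omega'\}
\le e^{\theta B}\sum_{j=1}^Te^{-\theta M(\omega^j)}\,\mathbf 1\{\omega^j\in E_j(x)\}.
$$

Take expectations, using independence and (8) on the left. Multiplying by $c_x(\theta)$ and summing over $x$ proves (10).

**Step 2: each term is bounded.** We show that

$$
N_j\le C_1. \tag{11}
$$

Since $R(x)\le M$, it suffices to bound the expected number of texts for which $E_j(x)$ holds. The text $x^*$ contributes at most one. Any other such text first departs from $x^*$ at some context $u$, by taking a token $i$. It is then $(\theta,s)$-typical, where $s=T-|u|-1<j$.

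Let $Y_{u,i}$ count the $(\theta,s)$-typical texts that extend $ui$. This count depends only on the contexts that extend $ui$, including $ui$ itself. Apply (9) with $\lambda=0$, and then apply (6) at each of the $s$ remaining levels. This gives

$$
\mathbf EY_{u,i}\le e^{\Theta b_s}\rho^s .
$$

Among the texts that do not extend $ui$, take the best one, breaking ties lexicographically. Let $F_{u,i}$ be the event that this text extends $u$. This event has three properties:

- It is independent of $Y_{u,i}$, since it involves no context extending $ui$.
- It holds whenever $x^*$ extends $u$ but not $ui$.
- It implies that $x^*$ extends $u$, since $x^*$ either is that text or extends $ui$.

By the last property, at most $k_0$ of the events $F_{u,i}$ occur for each value of $|u|$. Therefore

$$
N_j\le1+\sum_{u,i}\mathbf P(F_{u,i})\,\mathbf EY_{u,i}\le1+k_0\sum_{s\ge0}e^{\Theta b_s}\rho^s=:C_1<\infty .
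$$

**Step 3: the terms eventually decay.** Let $\theta_1\le\lambda<\theta$ and $\delta=\theta-\lambda$. We show that

$$
N_j\le2A(\lambda)\exp\big(5\Theta b_j-v\delta^2j/2\big). \tag{12}
$$

Since $R(x)\le M$ and $\lambda<\theta$,

$$
N_j\le\sum_xc_x(\lambda)\,\mathbf E_x^\lambda\big[e^{-\lambda M}\mathbf 1\{x\text{ is }(\theta,j)\text{-typical}\}\big]. \tag{13}
$$

Fix $x$. Now draw $\omega,\omega'$ independently from $\mathbf P_x^\lambda$, and form $\omega^j$ as before. Suppose that $x$ is $(\theta,j)$-typical in $\omega$ and $(\lambda,j)$-typical in $\omega'$. We claim that

$$
M(\omega^j)\le M(\omega)+5b_j. \tag{14}
$$

Only texts that share the first $T-j$ tokens of $x$ can change score. Such a text follows $x$ for exactly $r$ further tokens, where $0\le r\le j$. Those tokens contribute $R_j(x)-R_{j-r}(x)$. By the two typicality conditions, this contribution increases by at most

$$
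\big[m_j(x,\lambda)-m_{j-r}(x,\lambda)\big]-\big[m_j(x,\theta)-m_{j-r}(x,\theta)\big]+4b_j\le4b_j,
$$

because each $\psi'$ is nondecreasing. The text uses at most one other resampled score, at the context where it leaves $x$. That score increases by at most $B\le b_j$. This proves (14).

The model $\omega^j$ is independent of the vectors of $\omega$ that were replaced. So it is independent of the event that $x$ is $(\theta,j)$-typical in $\omega$. By (8), (14) and (9),

$$
\begin{aligned}
\tfrac12\,\mathbf E_x^\lambda\big[e^{-\lambda M}\mathbf 1\{x\text{ is }(\theta,j)\text{-typical}\}\big]
&\le e^{5\lambda b_j}\;\mathbf E_x^\lambda\big[e^{-\lambda M}\big]\;\mathbf P_x^\lambda\big(x\text{ is }(\theta,j)\text{-typical}\big)\\
&\le e^{(5\lambda+\delta)b_j-v\delta^2j/2}\;\mathbf E_x^\lambda\big[e^{-\lambda M}\big].
\end{aligned}
$$

Insert this into (13), and use (7) and $5\lambda+\delta\le5\Theta$. This proves (12).

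**Step 4: iteration.** Put $h=v\delta^2/4$ and

$$
j_0=\Big\lceil(10\Theta B/h)^3+h^{-1}\log A(\lambda)\Big\rceil .
$$

For $j>j_0$ we have $5\Theta b_j\le hj$, so (12) gives $N_j\le2A(\lambda)e^{-hj}$. These terms sum to at most $2/h$. Using (11) for $j\le j_0$, we obtain from (10) that

$$
A(\theta)\le2e^{\Theta B}\big(C_1j_0+2/h\big)\le C_2\,\delta^{-6}\big(1+\log A(\lambda)\big). \tag{15}
$$

Let $A_n=A\big(\theta_1+2^{-n}(\Theta-\theta_1)\big)$ for $n\ge0$. Since $1+\log a\le2\sqrt a$, inequality (15) gives $A_n\le C_3\,64^n\sqrt{A_{n+1}}$. Hence, for every $m\ge1$,

$$
\log A_0\le\sum_{n=0}^{m-1}2^{-n}\big(\log C_3+n\log64\big)+2^{-m}\log A_m .
$$

For fixed $T$ we have $1\le A_m\le k_0^T$, so the last term vanishes as $m\to\infty$. We conclude that $A(\Theta)=A_0\le(64C_3)^2$, which does not depend on $T$. $\blacksquare$

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

Take $W=\theta^{-1}\log Z(\theta)$. By Theorem 4.3, Jensen's inequality gives $\mathbf EW\le C$, and Markov's inequality gives the tail bound. The regret bound follows from (2) and $V_T\ge M$. Applied to $\mathbb Q^*$, it gives

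$$
V_T-M+cH(\mathbb Q^*)\le W .
$$

Both $V_T-M$ and $cH(\mathbb Q^*)$ are nonnegative, which proves the theorem.

For the corollary, consider a strategy without foresight. The context that it reaches at step $t$ is determined by its own randomness and the vectors at shorter contexts. The vector at the reached context therefore has the common law.

By (1), $\mathbf E\mathcal L(\widetilde{\mathbb Q})=T\,\mathbf EV_1$, whereas a deterministic strategy without foresight has expected value at most $T\,\mathbf EM_1$. By (2) with $T=1$, a one-step maximizer has entropy at least $(V_1-M_1)(\log4)/G$. The chain rule gives $\mathbf EH(\widetilde{\mathbb Q})\ge\Delta T(\log4)/G$. Now apply Theorem 4.4. $\blacksquare$

### A.4 Proof of Theorem 4.6

**Verifying Assumption 4.2.** For a score $a$, let $\ell=e^{\theta a-\psi(\theta)}$ be the likelihood ratio of its tilted law. Under that law, the event $\{\ell\le z\}$ has probability

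$$
\mathbf E\big[\ell\,\mathbf 1\{\ell\le z\}\big]\le\phi\int_{\mathbb R}e^{\theta t-\psi(\theta)}\,\mathbf 1\{e^{\theta t-\psi(\theta)}\le z\}\,dt=\frac{\phi z}\theta .
$$

So, under the tilted law, $\ell$ stochastically dominates a uniform variable on $[0,\theta/\phi]$. Since $D(\theta)$ is the tilted mean of $\log\ell$, we get $D(\theta)\ge\log(\theta/\phi)-1$. Thus Assumption 4.2 holds with $\theta_0=ek\phi$.

Put $\mu=2.72\,k\phi>\theta_0$. The constants $C_4,C_5$ below depend only on $k,\phi,B$.

**An isolation bound independent of depth.** Let $n(z)$ count the texts $x\ne x^*$ with $R(x)\ge M-z$. We show that

$$
\mathbf En(z)\le C_4\,z\,e^{\mu z}\qquad\text{for all }z\ge0. \tag{16}
$$

Write $x=ui$, where $u$ is the last context of $x$. Let $R(u)$ be the sum of the first $T-1$ scores of $x$. Let $M^u$ be the best score of a text that does not extend $u$, with $M^u=-\infty$ if $T=1$. Let $\bar a_i(u)$ be the upper endpoint of the interval containing $a_i(u)$. The event

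$$
I_x=\{R(u)+\bar a_i(u)\ge M^u-z\}
$$

is determined by the contexts other than $u$.

If $x$ is counted by $n(z)$, then $I_x$ holds, and so does one of the following:

- $R(u)+a_i(u)\in[M^u-z,M^u]$, in case $x^*$ does not extend $u$;
- $a_j(u)-a_i(u)\in[0,z]$ for some head token $j\ne i$, in case it does.

Given the other contexts, these alternatives have total probability at most $k\phi z$. Hence $\mathbf En(z)\le k\phi z\sum_x\mathbf P(I_x)$.

On $I_x$, the best extension $y$ of $u$ satisfies $R(y)\ge M^u-z-B$. Since $M=\max\{M^u,R(y)\}$, it also satisfies $R(y)\ge M-z-B$. Each $y$ arises from at most $k$ texts $x$, so

$$
\sum_x\mathbf 1_{I_x}\le k\,e^{\mu(z+B)}Z(\mu).
$$

Theorem 4.3 now gives (16).

**Gain and entropy.** Put $\theta=(\log4)/G$, so that $\theta\ge2.77\,k\phi$, and put $Y(\lambda)=Z(\lambda)-1$. For $\lambda\in[0.99\,\theta,\theta]$ we have $\lambda-\mu\ge\lambda/200$. Therefore

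$$
\mathbf EY(\lambda)=\int_0^\infty\lambda e^{-\lambda z}\,\mathbf En(z)\,dz\le\frac{C_4\lambda}{(\lambda-\mu)^2}\le C_5G. \tag{17}
$$

Apply (2) to $\mathbb Q^*$, first with parameter $\theta$ and then with $0.99\,\theta$. Since $\log Z\le Y$ and $V_T\ge M$, we obtain

$$
V_T-M\le Y(\theta)/\theta,\qquad H(\mathbb Q^*)\le100\,Y(0.99\,\theta).
$$

With (17), these give the two bounds in expectation.

**Uniqueness.** Let $\mathbb Q$ be supported on $\mathcal X$, with $\pi=\mathbb Q(X\ne x^*)>0$. We split the sum in (3) according to whether the context is a prefix of $x^*$.

For every token $i$ we have $\beta(\boldsymbol q)\le2(1-q_i)$. At a prefix of $x^*$, take $i$ to be the next token of $x^*$. Then $1-q_i$ is the conditional probability of leaving $x^*$ there. So these contexts contribute at most $2G\pi$ to (3).

Next, condition on $X$ having a prefix $w$ whose last token is its first departure from $x^*$. By (4), the chain rule and Gibbs' inequality, the conditional mean of $R(X)$ plus the remaining terms $G\beta$ is at most

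$$
\frac1\theta\log\sum_{x\text{ extends }w}e^{\theta R(x)}\le M+\frac{\log Y(\theta)}\theta .
$$

On $\{X=x^*\}$ we have $R(X)=M$ and there are no remaining terms. Since $2G\theta=\log16$, it follows that

$$
\mathcal L(\mathbb Q)\le M+\frac\pi\theta\log\big(16\,Y(\theta)\big).
$$

If $Y(\theta)<1/16$, every such $\mathbb Q$ is strictly worse than always outputting $x^*$. By (17) and Markov's inequality, this condition fails with probability at most $16C_5G$. $\blacksquare$

### A.5 Proof of Corollary 4.7

We have $\hat p_i(u)\ge r/(2d)$ and $\epsilon\le r/(4d)$. So every token is in the head, and $\hat p_i(u)-\epsilon\in[r/(4d),1]$. Assumption 4.1 holds with $B=\log(4d/r)$ and $G=4d\epsilon/r$.

For $i\ne j$, the density of $(U_i,U_j)$ at a point $(s,t)$ of its support is

$$
(d-1)(d-2)(1-s-t)^{d-3}\le(d-1)(d-2)(1-t)^{d-3}.
$$

Changing variables from $U_i$ to $a_i$ multiplies this by $(2/r)e^{a_i}\le2/r$. Integrating over $t\in[0,1]$ shows that $a_i-f(U_j)$ has density at most $2(d-1)/r$ for every measurable $f$. This covers both $a_i$ and $a_i-a_j$.

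Take $k=d$ and $\phi=2d/r$. Then $k\phi G=8d^3\epsilon/r^2\le\frac12$, and Theorem 4.6 applies. $\blacksquare$

### A.6 Proofs of Theorems 5.1 and 5.2

**Mixing two tokens.** Suppose that Strategist plays head tokens $i$ and $j$ with equal probability. Nature removes masses $z_i,z_j\ge0$ from them, with $z_i+z_j\le\epsilon$. By concavity, $\log(\hat p_i-z_i)\ge a_i+(1-z_i/\epsilon)g_i$, and likewise for $j$. So the one-step value is at least

$$
\tfrac12\big(a_i+a_j+\min\{g_i,g_j\}\big)=\tfrac12\min\{\log\hat p_i+a_j,\ a_i+\log\hat p_j\}. \tag{18}
$$

**Proof of Theorem 5.1.** Since $\kappa>\log4$, we can choose $\alpha\in(0,1)$ such that

$$
c_\kappa:=\frac12-\frac1\kappa\log\frac2{1-\alpha}>0 .
$$

Put

$$
a_0=\log(\tfrac14-\epsilon),\qquad G=\log\tfrac14-a_0,\qquad\theta_0=\frac\kappa G,\qquad B=\frac G{2\alpha}.
$$

Choose $\pi\in(0,1)$ so that $\pi e^{\theta_0B}/(1-\pi+\pi e^{\theta_0B})=\alpha$. At each context take two head tokens, with

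$$
a_i=a_0+B\xi_i,\qquad\hat p_i=\epsilon+e^{a_i},
$$

where all the $\xi_i$ are independent Bernoulli$(\pi)$ variables. For small $\epsilon$ we have $\hat p_i\in[\frac14,\frac13]$. So the model is well defined and satisfies Assumption 4.1.

By the choice of $\pi$,

$$
\psi(\theta_0)=\theta_0a_0+\log\frac{1-\pi}{1-\alpha},\qquad
D(\theta_0)=\alpha\theta_0B-\log\frac{1-\pi}{1-\alpha}\ge\frac\kappa2+\log(1-\alpha)>\log2 .
$$

Thus Assumption 4.2 holds. By Jensen's inequality,

$$
\mathbf EM\le\frac1{\theta_0}\log\sum_x\mathbf Ee^{\theta_0R(x)}\le T\Big(a_0+\frac G\kappa\log\frac2{1-\alpha}\Big).
$$

On the other hand, $a_i\ge a_0$ and $\log\hat p_i\ge a_0+G$ always hold. So (1) and (18) give $\mathcal L(\widetilde{\mathbb Q})\ge T(a_0+G/2)$. Subtracting proves the first claim. The second follows because (2) gives $H(\mathbb Q^*)\ge(V_T-M)(\log4)/G$. $\blacksquare$

**Proof of Theorem 5.2.** Put $a_0=-\log(4k)$ and $\epsilon=(e^G-1)e^{-1/\phi}/(4k)$, so that $\epsilon\le1/(4k)$. Let all scores be independent and uniform on $[a_0-1/\phi,\,a_0]$, and put $\hat p_i=\epsilon+e^{a_i}$. The head has mass at most $\frac12$. Scores and their differences have densities at most $\phi$.

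The exposure $g_i=\log(1+\epsilon e^{-a_i})$ is at most $G$. By concavity of the logarithm,

$$
g_i\ge\log\big(1+e^{-1/\phi}(e^G-1)\big)\ge e^{-1/\phi}G\ge\tfrac34G .
$$

For part 1, apply (18) to the two largest scores at each context. Their average has mean $a_0-\frac3{2(k+1)\phi}$. As in Appendix A.3, the vector at each context reached by $\widetilde{\mathbb Q}$ has the common law. Since $M\le Ta_0$ and $k\phi G\ge5$,

$$
\mathbf E[\mathcal L(\widetilde{\mathbb Q})-M]\ge T\Big(\frac{3G}8-\frac3{2(k+1)\phi}\Big)\ge T\Big(\frac{3G}8-\frac{3G}{10}\Big)=\frac{3GT}{40}.
$$

For part 2, (18) gives $V_1-M_1\ge\frac38G-\frac12|a_1-a_2|$. This is at least $G/4$ when $|a_1-a_2|\le G/4$. That event has probability $1-(1-\phi G/4)^2\ge\phi G/4$. $\blacksquare$
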